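# Gradient Descent with Large Step Size Makes the Pathways of Deep Linear Networks Exchange Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-pathway deep linear networks, Gradient Flow assigns each feature to a single pathway. Kim and Lee (2026) showed that, when singular vectors are held aligned with the target, large-step Gradient Descent (GD) copies the top feature into the other pathways and leaves the weaker features alone. We show that a different mechanism takes over when the features are held by more than one pathway. At every depth $L\ge3$, alignment becomes unstable as soon as the step size crosses the stability threshold. The pathways then *exchange* features: they rotate into mixtures, keep their ranks, and receive the same fraction of one feature as they give up of another. Just above the threshold, we prove convergence in the full parameter space and compute the exchanged fraction. Starting at distance $\epsilon$ from alignment, exchange takes $O(\log(1/\epsilon))$ steps, whereas copying takes $\Omega(\epsilon^{-(L-2)})$. For two dominant features, warm-up carries the exchange to completion and restores the symmetry between the two pathways.

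## 1 Introduction

Much of the theory of deep linear networks (DLNs) assumes that the singular vectors of the network agree with those of the target, so that training decouples into one scalar problem per mode (Saxe et al., 2014). For networks with parallel pathways, Shi et al. (2022) found that Gradient Flow (GF) makes the pathways specialize: each mode concentrates in one pathway, and different modes can choose different pathways.

Kim and Lee (2026) asked whether specialization survives a large step size. Within the aligned reduction, they identified a *re-balancing* phase in which each mode that is too sharp for the step size spreads across the pathways. The other modes stay where GF put them. This leaves a basic question open: does GD stay near the aligned set long enough for re-balancing to happen?

We show that it leaves the aligned set first, provided that some other pathway holds a weaker feature. That pathway can lower the sharpness by turning a channel it already has, which is exponentially faster than growing a new one. We call this **feature exchange**. For a target $\operatorname{diag}(1,\rho)$ with one mode in each of two pathways, re-balancing the top mode gives

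$$\Omega_1=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad \Omega_2=\begin{pmatrix}1/2&0\\0&\rho\end{pmatrix}.$$

Complete exchange gives instead the two rank-one maps

$$\Omega_{1,2}=\frac12\begin{pmatrix}1&\pm\sqrt\rho\\ \pm\sqrt\rho&\rho\end{pmatrix}.\tag{1}$$

Our contributions are the following.

- **Sharpness Reduction via Exchange.** We find all unstable directions of the sharpness at every specialized minimum (Theorem 4.1). We also show that the sharpness has no spurious critical point on the way to (1) (Theorem 4.2).
- **Instability of Alignment.** Every two-cycle of the top mode is unstable to exchange. In deep networks the instability holds throughout the re-balancing window, including its chaotic part (Theorem 5.1).
- **The Minimum Selected by GD.** With all weights trained, GD just above the threshold converges to an exchanged minimum whose angle and sharpness we compute (Theorem 5.2). For two dominant features, warm-up brings it arbitrarily close to (1) (Theorem 6.1).

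## 2 Related Work

**Multi-Pathway Dynamics.** Shi et al. (2022) and Saxe et al. (2022) describe pathway competition under GF. The closest work is Kim and Lee (2026), from which we take the model, the window of step sizes and the suggestion to use warm-up. Their theorems concern the aligned set. Their initialization by multiples of the identity gives every mode to the same pathway, which by Theorem 4.1 is the only assignment without an exchange direction.

**Implicit Bias at the Edge of Stability.** Oscillations at the Edge of Stability (Cohen et al., 2021) drive GD down the gradient of the sharpness (Arora et al., 2022; Damian et al., 2023). Zhu et al. (2023) and Kreisler et al. (2023) analyze the resulting limit in scalar networks. MacDonald et al. (2025) and MacDonald and Vidal (2026) give normal forms and convergence theorems near *minimizers* of the sharpness. Our local coordinates follow this line of work, but we need to follow GD out of a degenerate *saddle* of the sharpness.

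**Large Steps in Linear Models.** Ghosh et al. (2025) study aligned oscillations in a single pathway. For one pathway with two layers and two modes, Hofmann (2026) finds that alignment stays stable along the top mode's two-cycle until a second curvature threshold is crossed. The instability found here starts at the first threshold.

## 3 Problem Setup

### 3.1 Objective and Sharpness

There are $H\ge2$ pathways of depth $L\ge3$, with weights $\Theta=\{W_{h\ell}\in\mathbb R^{d\times d}\}$. Put $m=L-1$, $n=L-2$ and

$$\Omega_h=W_{hL}\cdots W_{h1},\qquad M=\sum_h\Omega_h,\qquad R=M-M_\star,\qquad \mathcal L=\tfrac12\|R\|_F^2 .$$

GD is the map $\Theta^+=\Theta-\eta\nabla\mathcal L(\Theta)$. We assume that the target is invertible and has a simple top singular value. After rotating and rescaling,

$$M_\star=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad 1=\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0 .$$

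On the set $\mathcal M$ of global minima, the nonzero Hessian eigenvalues are those of $\mathcal K=DM\,DM^\top$:

$$\mathcal KX=\sum_{h,\ell}W_{h,L:\ell+1}W_{h,L:\ell+1}^\top\,X\,W_{h,\ell-1:1}^\top W_{h,\ell-1:1},\qquad W_{h,k:\ell}=W_{hk}\cdots W_{h\ell}.$$

Since $M$ is invertible, the terms with $\ell=1$ already make $\mathcal K$ positive definite. Hence $\mathcal M$ is a smooth manifold. The sharpness is $\lambda=\lambda_{\max}(\mathcal K)$, and $\nabla\lambda$ denotes its gradient along $\mathcal M$.

Following Kim and Lee, let $S_i=L\sigma_i^{2-2/L}$, so that $S_1=L$. Their re-balancing window is $2/S_1<\eta<2H^{1-2/L}/S_1$.

### 3.2 Specialized Minima

Assign each mode $i$ to a pathway $h(i)$, with $h(1)=1$. The *specialized minimum* $\Theta^\circ$ has layers

$$W_{h\ell}=\operatorname{diag}\big(\sigma_i^{1/L}\,\mathbf 1\{h(i)=h\}\big)_{i\le d}.$$

Mode $j$ is *foreign* if $h(j)\ne1$. Let $\Theta^\circ(a)$ be obtained by setting the $(1,1)$ entry of every layer of pathway 1 to $a$. This line is invariant, and on it GD is the deep-chain map

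$$a^+=a-\eta\,a^{m}r,\qquad r=a^L-1.\tag{2}$$

### 3.3 Exchanged Minima

Fix a foreign mode $j$. Label channel $1$ of pathway $1$ by $k=1$, and channel $j$ of pathway $h(j)$ by $k=2$. Give channel $k$ the first-layer row $u_k^\top$, the last-layer column $u_k\in\operatorname{span}(e_1,e_j)$, and $n$ inner diagonal entries equal to $a_k$. Leave all other weights as in $\Theta^\circ$.

This defines a six-dimensional affine space $\mathcal V_j$. On it, $R$ lies in the space $\mathrm{Sym}_j$ of symmetric matrices supported on the indices $\{1,j\}$. The gradient therefore changes only $(u_k,a_k)$, so $\mathcal V_j$ is invariant under GD and GF.

For $a_k>0$, channel $k$ computes $b_kb_k^\top$, where $b_k=a_k^{n/2}u_k$. The *exchanged minima* $\mathcal N_j\subset\mathcal M\cap\mathcal V_j$ are parametrized by $a_1,a_2>0$ and an angle $\vartheta$:

$$b_1=\cos\vartheta\,e_1+\sqrt{\sigma_j}\sin\vartheta\,e_j,\qquad b_2=-\sin\vartheta\,e_1+\sqrt{\sigma_j}\cos\vartheta\,e_j .$$

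On $\mathcal N_j$ every pathway has the same rank as at $\Theta^\circ$. Pathway 1 has given up the fraction $\sin^2\vartheta$ of mode $1$ and received the fraction $\sin^2\vartheta$ of mode $j$. The *exchange direction* $E_j$ is the unit vector along $\partial_\vartheta$ at $\Theta^\circ$.

## 4 Sharpness Reduction by Feature Exchange

Define

$$\beta_j=\sigma_j^{n/L},\qquad g_j=\frac{m(m-\beta_j)(1-\sigma_j)}{m-\beta_j\sigma_j},\qquad \nu_j=\frac{\beta_jg_j}{1+\beta_j\sigma_j}.$$

These numbers are positive. At $L=2$ the factor $m-\beta_j$ would vanish, so exchange is an effect of depth. The proofs for this section are in Appendix A.

**Theorem 4.1 (Exchange Directions).** *At $\Theta^\circ$, the eigenvalue $\lambda=S_1$ is simple and $\nabla\lambda=0$. The Hessian $\mathcal H$ of $\lambda$ on $\mathcal M$ satisfies $\mathcal HE_j=-2\nu_jE_j$ for every foreign mode $j$. It is positive semidefinite on the orthogonal complement of these directions.*

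We say that there are *two dominant features* if mode 2 is foreign, and either $d=2$ or $\sigma_3$ is sufficiently small given the other parameters. The value $\rho=\sigma_2\in(0,1)$ is unrestricted.

**Theorem 4.2 (No Spurious Critical Points).** *Assume two dominant features. Then $\mathcal N_2\cap\{\lambda\le S_1\}$ is compact. On $\mathcal N_2\cap\{\lambda<S_1\}$, the eigenvalue $\lambda$ is simple, $\nabla\lambda$ is tangent to $\mathcal N_2$, and every critical point minimizes $\lambda$ over $\mathcal N_2$. The minimizers have $\sin^2\vartheta=1/2$, $a_1=a_2$, and sharpness*

$$\lambda^{\rm ex}=\min_{a>0}\lambda_{\max}\left[2a^n\begin{pmatrix}1&0\\0&\rho\end{pmatrix}+\frac{n}{2a^2}\begin{pmatrix}1&\rho\\\rho&\rho^2\end{pmatrix}\right]\in(S_2,S_1).$$

As $\rho\to0$, $\lambda^{\rm ex}$ tends to $2^{2/L-1}S_1$, the balanced sharpness of Kim and Lee for two pathways. A weak foreign feature thus allows almost the same reduction in sharpness with no increase in rank.

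## 5 Dynamics of GD Beyond the Aligned Set

### 5.1 Instability of Alignment

**Theorem 5.1 (Exchange Instability).** *Let $j$ be foreign, and linearize GD along an orbit $\Theta^\circ(a_t)$ of (2).*

*(a) For every $L\ge3$ and every $\eta$, each two-cycle with $a_t>0$ has a real multiplier greater than one. Its eigenvector rotates the singular vectors of the pathways.*

*(b) For every $\Gamma>0$ there are $L_0,c>0$, depending only on $\Gamma$ and $\sigma_j$, with the following property. If $L\ge L_0$, $\eta\le\Gamma/S_1$ and $1/2\le a_0^L\le1$, then after $t$ steps the perturbation $E_j$ has norm at least*

$$c\,\exp\Big(c\,\eta\sum_{s<t}r_s^2\Big).$$

Taking $\Gamma=2H$ covers the whole re-balancing window. There the fixed point $a=1$ is repelling, so the sum diverges unless the orbit lands exactly on it. Appendix B gives the proof.

### 5.2 The Selected Minimum

Assume that one foreign mode $j$ has strictly the largest $\nu_j$. This holds for almost every spectrum, and whenever there are two dominant features. We start GD in the open set

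$$\mathcal U=\big\{\Theta^\circ(a)+\epsilon\,\Xi:\ |a-1|<K\sqrt\delta,\ \ \|\Xi\|<1,\ \ |\langle\Xi,E_j\rangle|>1/K\big\}.$$

Here $\Xi$ perturbs all the weights, including the unused channels. If $\Xi$ is uniform in the unit ball, the last condition fails with probability $O(1/K)$.

**Theorem 5.2 (Convergence to an Exchanged Minimum).** *Fix $K>1$ and let $\omega=m(5L-4)/3$. There is $c>0$ such that the following holds for $\eta=(2+\delta)/S_1$, all sufficiently small $\delta>0$, and all $\epsilon<\epsilon_0(\delta)$. From almost every point of $\mathcal U$, GD converges to a global minimum $\Theta_\infty$. This minimum is within $O(\epsilon^c)$ of a point of $\mathcal N_j$ with angle $\vartheta$, and*

$$\sin^2\vartheta=\frac{L}{4g_j}\Big(1+\frac{\nu_j}{2\omega}\Big)\delta+O(\delta^{3/2}),\qquad \eta\,\lambda(\Theta_\infty)=2-\frac{\nu_j}{2\omega}\,\delta+O(\delta^{3/2}).$$

*If also $|a-1|\ge\sqrt\epsilon$, the iterates stay within $\epsilon$ of $\Theta_\infty$ after $O(\delta^{-1}\log(1/\epsilon))$ steps.*

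The proof is in Appendix C. The set $\mathcal U$ includes points where the top mode is already oscillating. It also includes points that GF reaches from the balanced random initialization of Arora et al. (2019a), as Appendix E shows.

**Proposition 5.3 (Random Initialization).** *Let $d=2$. Draw independent standard Gaussian matrices $Z_h$, and factor $\Omega_h(0)=\alpha Z_h$ so that $W_{h,\ell+1}^\top W_{h,\ell+1}=W_{h\ell}W_{h\ell}^\top$. There are $p_0,K,C>0$ such that, for all small $\alpha$, the following has probability at least $p_0$. Up to orthogonal changes of basis in the hidden layers, GF converges to a point of $\mathcal U$ with $h(2)=2$, $a=1$ and $\epsilon=C\alpha^{1/L}$.*

### 5.3 Contrast with Re-balancing

Re-balancing has to grow an unused channel. In the aligned dynamics, its per-layer weight satisfies $a^+\le a+\eta a^{L-1}$, so it needs $\Omega(\epsilon^{-(L-2)})$ steps just to go from $\epsilon$ to $2\epsilon$. Exchange ends the oscillation long before that.

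The outcomes differ as well. As $\epsilon\to0$ in Theorem 5.2, the unused channels vanish while the exchanged fraction stays bounded away from zero. Mode $j$ is redistributed even though $\eta<2/S_j$, a range in which the aligned theory leaves it untouched.

## 6 Complete Exchange under Warm-Up

Fix a final step size $\eta\in(2/S_1,\,2/\lambda^{\rm ex})$. A *staged warm-up* uses

$$\eta_0=(2+\delta)/S_1,\qquad \eta_k=\eta_0+\frac{k}{k_\star}(\eta-\eta_0),\qquad k=1,\dots,k_\star ,$$

each for a fixed number of steps, and keeps the last step size forever.

**Theorem 6.1 (Symmetry Is Restored by Exchange).** *Assume two dominant features, and fix $K>1$ and $\varrho>0$. Choose, in this order, $\delta$ small enough, $k_\star$ large enough and $\epsilon$ small enough. Draw the starting point from any density on $\mathcal U$, and make each stage sufficiently long given the earlier ones. With probability at least $1-\varrho$, GD converges to a global minimum that has sharpness at most $2/\eta$ and lies within $\varrho$ of $\mathcal N_2\cap\{\lambda\le S_1\}$.*

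*Consequently, as $\eta\uparrow2/\lambda^{\rm ex}$ and $\varrho\to0$, the maps of the two channels at these limits tend to the pair (1). All other weights tend to their values at $\Theta^\circ$.*

The proof is in Appendix D. Since $\lambda^{\rm ex}>S_2$, the second feature ends up equally shared although its own stability threshold is never crossed.

## 7 Discussion

GF determines both how many features each pathway carries and which ones. In the regimes above, large steps preserve the first of these and undo the second. The restored symmetry is also different from the aligned one: the channels in (1) are mirror images of each other, and neither is aligned with a feature of the target.

**Scope.** Theorem 5.1 is a statement about the linearization. Convergence at a constant step size is proved only near the threshold. Complete exchange is proved for two dominant features, with no explicit bound on the stage lengths. We leave open constant-step convergence across the whole window, and successive exchanges among many pathways.

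## 8 Conclusion

Large-step GD does break up specialized pathways, as Kim and Lee proposed. When several pathways hold features, however, the aligned set is unstable, and GD can reach a flatter minimum by rotating existing channels. An invariant reduction that describes GF well therefore needs its own stability analysis before it is used at the Edge of Stability.

## Appendix A. Sharpness on the Exchanged Minima

In the appendices we write $\rho=\sigma_j$ and drop the index from $\beta_j,g_j,\nu_j$. The letters $c,C$ denote positive constants that may change from line to line.

On $\mathcal N_j$, the operator $\mathcal K$ preserves the $2\times2$ block with indices $\{1,j\}$. It acts there by

$$\mathcal KX=NX+XN+n\sum_k a_k^{-2}(b_k^\top Xb_k)\,b_kb_k^\top,\qquad N=\sum_k\kappa_kb_kb_k^\top,\quad\kappa_k=a_k^n.\tag{3}$$

### A.1 The Limit Map of GF

The manifold $\mathcal M$ consists of equilibria of GF and is normally attracting. Hence its basin is open, the limit map $\Phi$ of GF is smooth on this basin, and on $\mathcal M$ the derivative $D\Phi$ is the tangent projection (Falconer, 1983).

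Suppose that $\lambda$ is simple at a point of $\mathcal M$, with unit eigenvector $X$ of $\mathcal K$. Differentiating $D\Phi\,\nabla\mathcal L=0$ twice along $DM^\top X$ gives, as in Arora et al. (2022),

$$D^2\Phi[DM^\top X,DM^\top X]=-\tfrac12\nabla\lambda.\tag{4}$$

If the point is in $\mathcal N_j$ and $X\in\mathrm{Sym}_j$, then $DM^\top X$ is parallel to $\mathcal V_j$. Since $\Phi$ preserves $\mathcal V_j$, (4) shows that $\nabla\lambda$ is tangent to $\mathcal N_j$.

### A.2 Proof of Theorem 4.1

**Simplicity.** At $\Theta^\circ$, each $e_ie_k^\top$ is an eigenvector of $\mathcal K$. If $h(i)\neq h(k)$, its eigenvalue is a sum of two terms, each at most one. Otherwise it is a sum of $L$ such terms, which all equal one only if $i=k=1$. So $\lambda=L$ is simple.

**A lower bound.** Following Mulayoff and Michaeli (2020), test $\mathcal K$ on $e_1e_1^\top$. By Cauchy–Schwarz, the $L$ terms of pathway $h$ have product at least $|e_1^\top\Omega_he_1|^{2m}$. The AM–GM inequality gives, everywhere on $\mathcal M$,

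$$\lambda\ge L\sum_h|e_1^\top\Omega_he_1|^{2m/L}.\tag{5}$$

Take a curve in $\mathcal M$ through $\Theta^\circ$ with velocity $\Delta$. Since $e_1^\top Me_1=1$ along it,

$$e_1^\top\Omega_1e_1=1-t^2\sum_{j\text{ foreign}}\beta_j\,\Delta_{h(j),L}[1,j]\;\Delta_{h(j),1}[j,1]+O(t^3).$$

So $\lambda\ge L-O(t^2)$, and therefore $\nabla\lambda=0$.

Tangency to $\mathcal M$ forces

$$\Delta_{1,1}[1,j]=-\sigma_j^{m/L}\Delta_{h(j),L}[1,j],\qquad \Delta_{1,L}[j,1]=-\sigma_j^{m/L}\Delta_{h(j),1}[j,1].$$

The vector $E_j$ is supported on these four entries. Hence $\Delta\perp E_j$ means that $\Delta_{h(j),L}[1,j]=-\Delta_{h(j),1}[j,1]$. If this holds for every foreign $j$, then (5) gives $\lambda\ge L-O(|t|^3)$. This proves semidefiniteness.

**The exchange eigenvalue.** By Section A.1, $\mathcal H$ preserves the tangent space of $\mathcal N_j$. The function $\lambda$ is even in $\vartheta$, and $\partial_\vartheta\perp\partial_{a_k}$ at $\Theta^\circ$. So $E_j$ is an eigenvector.

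Fix $\kappa_1=1$ and $\kappa_2=\beta$. Let $X_0=e_1e_1^\top$ and $X_1=(e_1e_j^\top+e_je_1^\top)/\sqrt2$. By (3), the corresponding entries of $\mathcal K$ are

$$\mathcal K_{00}=L-2(m-\beta)\vartheta^2+O(\vartheta^4),\quad \mathcal K_{01}=\sqrt{2\rho}\,(m-\beta)\vartheta+O(\vartheta^3),\quad \mathcal K_{11}=1+\beta\rho+O(\vartheta^2).$$

The coupling of $X_0$ to $e_je_j^\top$ is $O(\vartheta^2)$. Second-order perturbation theory gives

$$\lambda=L-2(m-\beta)\vartheta^2+\frac{2\rho(m-\beta)^2}{m-\beta\rho}\vartheta^2+O(\vartheta^4)=L-2g\vartheta^2+O(\vartheta^4).$$

Finally, $\|\partial_\vartheta\|^2=2(\rho+1/\beta)=2g/\nu$. The eigenvalue is therefore $-2\nu$. ∎

### A.3 Proof of Theorem 4.2

Until the last paragraph, $\lambda$ denotes the top eigenvalue of the block (3).

**Compactness.** Testing on $b_kb_k^\top$ gives $\lambda\ge2a_k^n|b_k|^2+na_k^{-2}|b_k|^4$. Since $|b_k|^2\ge\rho$, the sublevel sets are compact.

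**Positivity.** If $b_1^\top b_2=0$, one channel holds all of mode 1, and $\lambda\ge L$ by the argument for (5). So when $\lambda<L$ we may assume $b_1^\top b_2>0$, after changing the sign of $b_2$ if necessary.

Put $B=[b_1\ b_2]$, $G=B^\top B$ and $X=BYB^\top$. Then (3) becomes

$$Y\mapsto \operatorname{diag}(\kappa)GY+YG\operatorname{diag}(\kappa)+n\operatorname{diag}\big(a_k^{-2}(GYG)_{kk}\big).$$

This is a nonnegative irreducible matrix acting on the four entries of $Y$. By Perron–Frobenius, $\lambda$ is simple and its eigenvector $Y$ has positive entries. The map commutes with transposition, so $Y$ and $X$ are symmetric.

Write $t_k=b_k^\top Xb_k$, $t_k'=b_k^\top X^2b_k$ and $\mu_k=t_k/a_k^2$. These numbers are positive, and so are $b_1^\top Xb_2$ and $b_1^\top X^2b_2$. The eigenvalue equation reads

$$(\tfrac\lambda2-N)X+X(\tfrac\lambda2-N)=n\sum_k\mu_kb_kb_k^\top.\tag{6}$$

Testing (3) on the projection onto a top eigenvector of $N$ shows that $\lambda>2\|N\|$. The Lyapunov equation (6) then gives $X\succ0$.

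Since $XB=B(YG)$ and $YG$ has positive entries, $X$ has eigenvalues $x_1>x_2>0$, and its top eigenvector lies strictly between $b_1$ and $b_2$. Let $\alpha_k>0$ be its angle with $b_k$. Then $\alpha_1+\alpha_2<\pi/2$.

**Critical points.** At a critical point, $\langle X,\mathcal KX\rangle=\sum_k(2\kappa_kt_k'+nt_k^2/a_k^2)$ is stationary with $X$ held fixed. Differentiating in $a_k$ and in $\vartheta$ gives

$$\frac{\mu_k}{\kappa_k}=\frac{t_k'}{t_k},\qquad(\kappa_1-\kappa_2)\,b_1^\top X^2b_2+n(\mu_1-\mu_2)\,b_1^\top Xb_2=0.\tag{7}$$

Suppose that $a_1>a_2$. Then (7) gives $\mu_1<\mu_2$, and hence $t_1'/t_1<t_2'/t_2$. The ratio $t'_k/t_k$ is a strictly decreasing function of $\alpha_k$. Therefore $\alpha_1>\alpha_2$, and $\sin2\alpha_1>\sin2\alpha_2$.

Let $c_k=(x_1+x_2)\kappa_k+n\mu_k$. Substituting $X^2=(x_1+x_2)X-x_1x_2I$ into (7) yields

$$(c_1-c_2)\,b_1^\top Xb_2=(\kappa_1-\kappa_2)\,x_1x_2\,b_1^\top b_2>0 .$$

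The off-diagonal entry of (6) in the eigenbasis of $X$ says that $c_1|b_1|^2\sin2\alpha_1=c_2|b_2|^2\sin2\alpha_2$. Thus $|b_1|<|b_2|$.

The first equation in (7) is equivalent to $a_k^L=t_k^2/t_k'$, that is, to

$$\frac{|b_k|^2}{a_k^L}=1+\left(\frac{(x_1-x_2)\sin\alpha_k\cos\alpha_k}{x_1\cos^2\alpha_k+x_2\sin^2\alpha_k}\right)^2 .$$

The right side is larger for $k=1$. Together with $|b_1|<|b_2|$, this gives $a_1<a_2$, a contradiction.

The case $a_2>a_1$ is symmetric, so $a_1=a_2$. The same identities now give $\mu_1=\mu_2$, $\alpha_1=\alpha_2$ and $|b_1|=|b_2|$. Hence $\sin^2\vartheta=1/2$.

**The critical value.** On the curves $\sin^2\vartheta=1/2$, $a_1=a_2=a$, the Perron vector is invariant under swapping the channels. So $X$ is diagonal, and (3) reduces to the matrix in the theorem. Its top eigenvalue is convex in $\log a$, so every critical point with $\lambda<L$ has $\lambda=\lambda^{\rm ex}$.

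The minimum over $\mathcal N_2$ exists by compactness and is below $L$ by Theorem 4.1, so it equals $\lambda^{\rm ex}$. Testing on $(1,1)/\sqrt2$ and applying AM–GM gives $\lambda^{\rm ex}\ge L\big(\frac{1+\rho}2\big)^{2-2/L}>S_2$.

**The other blocks.** If $d>2$, the other blocks of $\mathcal K$ tend to $X\mapsto NX$, $X\mapsto XN$ and $0$ as $\sigma_3\to0$. The convergence is uniform on the compact sublevel set, and these limits have norm below $\lambda/2$. So for small $\sigma_3$ the block (3) carries the top eigenvalue, which is simple where $\lambda<L$. Tangency follows from Section A.1. ∎

## Appendix B. Proof of Theorem 5.1

In $\mathcal V_j$, perturb $\Theta^\circ(a)$ to $u_1=ae_1+\rho^{m/L}p\,e_j$ and $u_2=-q\,e_1+\rho^{1/L}e_j$. The direction $E_j$ is proportional to $(p,q)=(1,1)$. Put $A=a^m$. Linearizing $u_k^+=u_k-\eta a_k^nRu_k$ gives the closed system

$$p^+=p-\eta A(Ap-q),\qquad q^+=q+\eta\beta\big(\rho(Ap-q)-rq\big).\tag{8}$$

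**(a)** Let the cycle be $a_+>1>a_->0$, and let $J_\pm$ be the matrices of (8). Regard $\beta$ as a free parameter. Then $f(\beta)=\det(I-J_-J_+)$ is a polynomial of degree at most two.

It has two explicit roots. At $\beta=0$, $(p,q)=(a_\pm,1)$ is a periodic solution of (8). At

$$\beta_*=\frac{A_+-A_-}{a_+-a_-}>1,$$

$(p,q)=(1,A_\pm)$ is a periodic solution.

At $\beta=0$ the product $J_-J_+$ is triangular, with eigenvalues $1$ and $\mu=(1-\eta A_+^2)(1-\eta A_-^2)$. The cycle equations $\eta r_\pm=\pm(a_+-a_-)/A_\pm$ give $r_++r_-<0$. Together with $a_+^L-a_-^L\ge(a_+-a_-)(A_++A_-)$, they also give $\eta\le1/(A_+A_-)$. Hence $\mu<1$.

The eigenvalue $1$ has left eigenvector $(0,1)$, so its derivative in $\beta$ is $-\eta(1-\rho)(r_++r_-)$. Therefore

$$f'(0)=(1-\mu)\,\eta(1-\rho)(r_++r_-)<0 .$$

So $f<0$ on $(0,\beta_*)$, which contains the true value of $\beta$. The characteristic polynomial of $J_-J_+$ is negative at $1$, and thus has a real root greater than one.

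**(b)** For large $L$, (2) keeps $a_t^L$ in $[\tfrac12\exp(-2\Gamma e^{2\Gamma}),\,e^\Gamma]$. Indeed, a step from below $1$ increases $a^L$ by a factor of at most $e^\Gamma$. A step from $[1,e^\Gamma]$ decreases it, to no less than $(1-\Gamma e^{2\Gamma}/L)^L$.

With $\tau=p/q$,

$$p^+/p=1+\eta A(1/\tau-A),\qquad q^+/q=1+\eta\beta\big(\rho(A\tau-1)-r\big).$$

The first ratio is the larger one for small $\tau$ and the smaller one for large $\tau$. On compact ranges of $\tau$ both are $1+O(\eta)$. So for large $L$, $p$ and $q$ stay positive and $\tau$ stays in a fixed compact subset of $(0,\infty)$.

We use a weighted sum of logarithms, as in the comparison of positive systems with their time averages (Hutson et al., 2001). Let $\Psi=\log q+\beta\rho\log p-\beta a$. Then

$$\Psi^+-\Psi\ge\eta\beta\Big[\rho A\frac{(\tau-1)^2}{\tau}+r(A-1)-\rho(A-1)^2\Big]-C\eta^2\big[(\tau-1)^2+r^2\big].$$

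Here $r(A-1)\ge(A-1)^2\ge cr^2$ and $\beta\ge\rho$. Since $\rho<1$ and $\eta\le\Gamma/L$, for large $L$ we get $\Psi^+-\Psi\ge c\eta r^2$. Summing proves the claim, because $\tau^{\pm1}$ and $a$ are bounded. ∎

## Appendix C. Escape from a Specialized Minimum

### C.1 Two Standard Tools

**Lemma C.1** (cf. Ahn et al., 2022). *Preimages of null sets under GD are null. Almost no orbit converges to a global minimum with $\eta\lambda>2$.*

*Proof.* GD is a polynomial map whose Jacobian at the origin is the identity, which gives the first claim.

At a minimum with $\eta\lambda>2$, the Jacobian is symmetric and has an expanding subspace. In a small ball around it, a difference of two orbits whose expanding component dominates keeps that property and grows geometrically. So the points whose orbits stay in the ball lie on a Lipschitz graph of positive codimension. Cover these minima by countably many such balls and take preimages. ∎

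**Lemma C.2 (Local Coordinates).** *Let $\lambda$ be simple at $\Theta_*\in\mathcal M$, and let $\eta$ be near $2/\lambda(\Theta_*)$. Let $\Pi$ be the projection onto the tangent space at $\Theta_*$, and put $z=\Pi(\Phi(\Theta)-\Theta_*)$ and $\chi=\eta\lambda(\Phi(\Theta))-2$. There are smooth coordinates $(z,\xi)$ near $\Theta_*$, with $\xi=(y,w)$, $y\in\mathbb R$ and $\mathcal M=\{\xi=0\}$, in which*

$$\begin{aligned}z^+&=z-\tfrac14y^2\,\Pi\nabla\lambda+O(|\xi||w|+|\xi|^3),\\ y^+&=-(1+\chi)y+O(|\xi|^3),\\ w^+&=\mathsf A(z)w+O(|\xi|^2),\qquad\|\mathsf A(z)\|\le\gamma<1.\end{aligned}$$

*Proof.* Let $X(z)$ be the unit top eigenvector of $\mathcal K$ at $\Phi(\Theta)$. Start with $y=\langle\eta R,X(z)\rangle$, and let $w$ be the projection of $\eta R-yX(z)$ onto $X(0)^\perp$.

The first line follows from Taylor's formula, $D\Phi\,\nabla\mathcal L=0$ and (4). The linear terms in the other two lines follow from $R^+=(I-\eta\mathcal K)R+O(|R|^2)$.

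The multiplier of $y$ is near $-1$, and the others have modulus at most $\gamma$. No product of two multipliers therefore equals that of $y$. So adding to $y$ a quadratic form in $\xi$, smooth in $(z,\eta)$, removes the quadratic terms from $y^+$. ∎

Below, $\gamma$ may increase from line to line but stays below one.

### C.2 Proof of Theorem 5.2

Use these coordinates at $\Theta^\circ$. Write $z=z_1E_j+z'$ with $z'\perp E_j$. Initially,

$$z=\epsilon\big(\Pi\Xi+O(\sqrt\delta)\big),\qquad w=O(\epsilon),\qquad |y|\le3K\sqrt\delta.$$

We may assume $z_1>0$. We work under the induction hypothesis $|y|,|z|\le C_0\sqrt\delta$, which is verified in Step 4.

**Step 1: Two invariant sets.** The line $\Theta^\circ(a)$ is the set $\{z=0,\,w=0\}$.

Let $z_\perp$ be the part of $z$ orthogonal to the tangent space of $\mathcal N_j$, and let $w_\perp$ be the part of $w$ orthogonal to $\mathrm{Sym}_j$. The direction space of $\mathcal V_j$ is the orthogonal sum of that tangent space and $DM^\top\mathrm{Sym}_j$. On $\mathcal V_j$ we have $\Phi\in\mathcal N_j$ and $R,X(z)\in\mathrm{Sym}_j$. So $\mathcal V_j\subset\{z_\perp=0,\,w_\perp=0\}$. Both sets have dimension six, so locally they coincide.

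Put $F=z^+-z+\frac14y^2\mathcal Hz$ and $\tilde F=w^+-\mathsf A(0)w$. These are smooth, and Lemma C.2 gives

$$\begin{aligned}\partial_zF&=O(y^2|z|+|\xi||w|+|\xi|^3),&\partial_wF&=O(|\xi|),\\ \partial_z\tilde F&=O(|w|+|\xi|^2),&\partial_w\tilde F&=O(|z|+|\xi|).\end{aligned}\tag{9}$$

By invariance, $F$ and $\tilde F$ vanish on the line, and $F_\perp$ and $\tilde F_\perp$ vanish on $\mathcal V_j$. We bound them by integrating (9) from these sets.

**Step 2: An invariant cone.** Step 1 gives $|w^+|\le\gamma|w|+C\delta|y|$. Choose $C_1$ with $\gamma+C/C_1<1$. The cone $|w|\le C_1\delta|y|$ is forward invariant, because $|y^+|=(1+O(\delta))|y|$ in it.

Outside the cone, $|w|$ decays geometrically and $|\xi|=O(|w|/\delta)$. So $z$ moves by $O(\epsilon^2/\delta^2)$ before the orbit enters. An orbit that never enters, or enters with $y=0$, converges to a minimum with $\chi>0$. By Lemma C.1 such orbits form a null set. We discard them and restart time at entry.

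**Step 3: Only the exchange direction grows.** Let $v=|y||w|$ and $v_\perp=|y||w_\perp|$. In the cone, Step 1 gives

$$|F|\le C\big(\sqrt\delta\,y^2|z|+v\big),\qquad v^+\le\gamma v+C\sqrt\delta\,y^2|z|.$$

The same inequalities hold with $F_\perp,z_\perp,v_\perp$ in place of $F,z,v$.

By Theorem 4.1, $\mathcal H\succeq-2\nu'$ on $E_j^\perp$ for some $\nu'\in[0,\nu)$. Choose $C_2\ge C/(1-\gamma)$ and set

$$Z=z_1-C_2v,\qquad V=|z'|+C_2v,\qquad V_\perp=|z_\perp|+C_2v_\perp .$$

As long as $Z>0$ we have $|z|\le Z+V$, and

$$\begin{aligned}Z^+&\ge(1+\tfrac\nu2y^2)Z-C\sqrt\delta\,y^2(Z+V),\\ V^+&\le(1+\tfrac{\nu'}2y^2)V+C\sqrt\delta\,y^2(Z+V),\\ V_\perp^+&\le\big(1+(\tfrac{\nu'}2+C\sqrt\delta)y^2\big)V_\perp .\end{aligned}$$

In the same way, $|z|+C_2v$ grows by a factor of at most $1+\nu y^2$ per step.

Initially $Z\ge\epsilon/(2K)$ and $V,V_\perp\le2\epsilon$. For small $\delta$, induction gives $(V/Z)^+\le(1-cy^2)V/Z+C\sqrt\delta\,y^2$, and $Z$ stays positive. With $\tau_t=\sum_{s<t}y_s^2$, we obtain

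$$c\epsilon\,e^{(\nu/2-C\sqrt\delta)\tau}\le Z\le|z|\le C\epsilon\,e^{\nu\tau},\qquad \frac VZ\le Ce^{-c\tau}+C\sqrt\delta,\qquad V_\perp\le C\epsilon\,e^{(\nu'/2+C\sqrt\delta)\tau}.$$

Since $Z\le C\sqrt\delta$ and $\nu'<\nu$, for $\epsilon<\epsilon_0(\delta)$ this implies

$$\tau\le C\log(1/\epsilon),\qquad|z'|=O(\delta),\qquad|z_\perp|=O(\epsilon^c).\tag{10}$$

For the middle bound we used $\min(1,\epsilon e^{\nu\tau})\,e^{-c\tau}\le\epsilon^{c/\nu}$, which holds for $c\le\nu$.

**Step 4: The planar dynamics.** At $\eta=2/L$, with $x=a-1$, the map (2) is

$$x^+=-x-3m\,x^2-\tfrac13m(7L-11)\,x^3+O(x^4).$$

Removing the quadratic term leaves the cubic coefficient $9m^2-\frac13m(7L-11)=4\omega$. On the line $y=2x+O(x^2)$, so the coefficient of $y^3$ in $y^+$ is $\omega+O(|z|+\delta)$.

Put $P=2\nu z_1^2/L$. By (10), $\chi=\delta-P+O(\delta^{3/2})$. Using $v\le C\delta y^2$, we get

$$\begin{aligned}(y^+)^2&=y^2+2y^2\big(\delta-P-\omega y^2+O(\delta^{3/2})\big),\\ P^+&=P+y^2\big(\nu P+O(\delta^{3/2})\big).\end{aligned}\tag{11}$$

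It follows that

$$U=y^2+\frac{2P}{2\omega+\nu}-\frac\delta\omega\qquad\text{satisfies}\qquad U^+=(1-2\omega y^2)U+O(\delta^{3/2}y^2).$$

Hence $|U|\le|U_0|e^{-2\omega\tau}+O(\delta^{3/2})$, where $|U_0|\le(9K^2+1)\delta$. For small $\delta$, this bounds $y^2$ and $P$ by multiples of $\delta$ that do not depend on $C_0$. Together with (10), it closes the induction once $C_0$ is large enough.

**Step 5: Convergence.** Suppose $P<\delta/2$. By (11), $y^2$ grows by a factor of at least $1+\delta/4$ whenever $\omega y^2\le\delta/6$. So $y^2$ exceeds $c\delta$ after $O(\delta^{-1}\log(1/|y_0|))$ steps, and stays above it while $P<\delta/2$. By the bound on $\tau$, $P$ reaches $\delta/2$ within $O(\delta^{-1}\log(1/\epsilon))$ further steps.

From then on $P$ increases. Also $e^{\nu\tau}\ge c\sqrt\delta/\epsilon$, so $U=O(\delta^{3/2})$. Therefore

$$\delta-P-\omega y^2=-\frac{\nu P}{2\omega+\nu}+O(\delta^{3/2})\le-c\delta .$$

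Thus $y$ and $w$ decay geometrically at rate $c\delta$, and GD converges to a global minimum. Setting $y=0$ in $U$ gives

$$P_\infty=\Big(1+\frac\nu{2\omega}\Big)\delta+O(\delta^{3/2}).$$

This gives the stated sharpness. By (10), the limit is within $O(\epsilon^c)$ of $\mathcal N_j$. There $z_1^2=(2g/\nu)\vartheta^2+O(\delta^{3/2})$, which gives the stated angle.

If $|a-1|\ge\sqrt\epsilon$, the orbit starts in the cone with $|y_0|\ge\sqrt\epsilon$. The time bound follows. ∎

## Appendix D. Proof of Theorem 6.1

**Lemma D.1 (One Stage).** *Let $\mathcal C\subset\mathcal M$ be compact, with $\lambda$ simple and $\nabla\lambda\ne0$ on it. For small $\Delta>0$, let $\Theta_*\in\mathcal C$ and $2/L\le\eta\le(2+\Delta)/\lambda(\Theta_*)$. Every orbit that starts within $\Delta^3$ of $\Theta_*$ converges to a global minimum*

$$\Theta_*-s\nabla\lambda(\Theta_*)+O(\Delta^2),\qquad0\le s\le C\Delta .$$

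*If $\eta\lambda(\Theta_*)\le2-\Delta$, one can take $s=0$. The constants are uniform on $\mathcal C$.*

*Proof.* If $\eta\lambda(\Theta_*)\le2-\Delta$, the residual contracts by a factor $1-\Delta/2$ per step, and the total displacement is $O(\Delta^2)$.

Otherwise use Lemma C.2, under the induction hypothesis $|y|\le C_0\Delta$ and $|z|\le\sqrt\Delta$. Then $|w^+|\le\gamma|w|+C\Delta|y|$. As in Step 2 of Appendix C, a cone $|w|\le C_1\Delta|y|$ is invariant. Outside it, $|\xi|=O(\Delta^2\gamma^t)$ and $z$ moves by $O(\Delta^4)$, which settles the orbits that never enter.

Inside the cone,

$$z^+=z-\tfrac14y^2\big(\nabla\lambda(\Theta_*)+O(|z|+\Delta)\big),\qquad(y^+)^2=y^2\big((1+\chi)^2+O(\Delta^2)\big).$$

So $\chi^+\le\chi-cy^2$, with $c$ independent of $C_0$. At entry $|\chi|\le2\Delta$. Until $\chi$ falls below $-2\Delta$, we have $\sum y^2\le5\Delta/c$ and $(y^+)^2\le y^2+5\Delta y^2$. Hence $y^2\le(1+25/c)\Delta^2$. Afterwards $y^2$ contracts by a factor $1-\Delta$ per step.

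In total $\sum y^2=O(\Delta)$, so $|z|=O(\Delta)$ and the induction closes. Summing the equation for $z$ gives the claim with $s=\frac14\sum y^2$. ∎

*Proof of the theorem.* Fix $\lambda'\in(\lambda^{\rm ex},2/\eta)$. Let $\mathcal C$ consist of the minima with $\lambda'\le\lambda\le2/\eta_0$ in a small closed neighborhood of $\mathcal N_2\cap\{\lambda\le S_1\}$. By Theorem 4.2, Lemma D.1 applies to $\mathcal C$.

Let $\Theta_k$ be the limit that GD would reach if stage $k$ never ended. By Theorem 5.2, $\Theta_0$ is almost surely within $O(\epsilon^c)$ of $\mathcal N_2$. For small $\delta$ it satisfies $2/\eta<\lambda(\Theta_0)<2/\eta_0$.

Suppose that $\Theta_{k-1}\in\mathcal C$. By Lemma C.1, the iterate at the start of each stage has a density, and so $\eta_{k-1}\lambda(\Theta_{k-1})\le2$ almost surely. Thus

$$\eta_k\lambda(\Theta_{k-1})\le2+\Delta,\qquad\Delta=\eta S_1/k_\star .$$

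If stage $k-1$ is long enough, it ends within $\Delta^3$ of $\Theta_{k-1}$, except with probability at most $\varrho/k_\star$. Lemma D.1 then describes $\Theta_k$.

The field $\nabla\lambda$ is Lipschitz near $\mathcal C$ and tangent to $\mathcal N_2$. So the distances $D_k=\operatorname{dist}(\Theta_k,\mathcal N_2)$ satisfy

$$D_k\le(1+C/k_\star)D_{k-1}+C/k_\star^2,\qquad\text{hence}\qquad D_k\le C(\epsilon^c+1/k_\star).$$

Each stage either moves the limit by $O(k_\star^{-2})$ or ends with $\lambda\ge2/\eta-O(1/k_\star)$. Hence $\lambda(\Theta_k)\ge\lambda'$ for all $k$ once $k_\star$ is large. Lemma C.1 gives $\lambda(\Theta_k)\le2/\eta_k$ almost surely, so $\Theta_k\in\mathcal C$ and the induction continues.

Taking $k=k_\star$ proves the first claim. The second follows from compactness and the description of the minimizers in Theorem 4.2. ∎

## Appendix E. Proof of Proposition 5.3

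Put $\theta=n/L$. GF preserves balance. Write the signed singular value decomposition of a pathway as $\Omega=s\,uv^\top+\tilde s\,u_\perp v_\perp^\top$, with $s>|\tilde s|$. By Arora et al. (2019b),

$$\dot s=-L|s|^{1+\theta}\,u^\top Rv,\qquad \dot u=-\frac{s\,u_\perp^\top Rv+\tilde s\,u^\top Rv_\perp}{|s|^{2/L}-|\tilde s|^{2/L}}\,u_\perp,\tag{12}$$

with the corresponding equations for $\tilde s$ and $v$.

Choose small constants $s_*$ and $\zeta$, and then $\zeta'\ll\zeta$, all independent of $\alpha$. Let $u_0=(-\sin\frac\pi6,\cos\frac\pi6)^\top$. Consider the event that $Z_1$, $Z_2$ and the remaining $Z_h$ are within $\zeta'$ of $e_1e_1^\top$, $\zeta u_0u_0^\top$ and $0$ respectively. Its probability $p_0>0$ does not depend on $\alpha$.

Let $s_1,s_2$ be the top singular values of pathways 1 and 2. Write their left singular vectors as $(\cos\phi,\sin\phi)$ and $(-\sin\psi,\cos\psi)$, and use $\phi',\psi'$ for the right ones.

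The loss decreases, so $\|R\|\le2$. Hence $|\frac d{dt}|s|^{-\theta}|\le2n$ for every singular value. Up to time $C(\zeta\alpha)^{-\theta}$, which covers Steps 1 and 2, all singular values other than $s_1,s_2$ therefore stay below $2\zeta'\alpha$.

**Step 1: The first mode.** Let $\varphi=|(\phi,\phi')|$ and $f=s_2(|\sin\psi|+|\sin\psi'|+\varphi)+\alpha$. While $\varphi$ is small, (12) and $\rho<1$ give

$$\dot\varphi\le-s_1^\theta(c\varphi-Cf),\qquad\dot s_1=Ls_1^{1+\theta}\big(1-s_1+O(\varphi^2+f)\big).\tag{13}$$

So $D=\varphi+|s_1-1|$ is $O(\alpha)$ at time $C\alpha^{-\theta}$, with $C$ independent of $\zeta$. Meanwhile $\log s_2$, $\psi$ and $\psi'$ change by $O(\zeta^\theta)$.

**Step 2: Growth of the second mode.** Put $\epsilon_1=(\zeta\alpha)^{1/L}$. We claim that $s_2^{1/L}\sin\psi$ and $s_2^{1/L}\sin\psi'$ stay in $[0.4\epsilon_1,\,0.6\epsilon_1]$ until $s_2=s_*$.

As long as they do and $D$ is small, the cosines of $\psi,\psi'$ are bounded below, and

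$$\dot s_2=Ls_2^{1+\theta}\big(\rho\cos\psi\cos\psi'+O(s_2+D+\alpha)\big)\ge c\,s_2^{1+\theta}.$$

Since $s_2$ increases, (13) gives $D\le C(s_2^{m/L}\epsilon_1+\alpha)$, so $D$ does stay small. Then (12) gives

$$\dot\psi=-s_2^\theta\rho\sin\psi\cos\psi'\,(1+O(\iota)),\qquad\iota=s_2+\alpha/\epsilon_1+(\zeta'\alpha/s_2)^{2/L}.$$

The leading terms cancel in the derivative of $\log(s_2^{1/L}\sin\psi)$. Its total change is at most

$$C\int\iota\,d\log s_2=O\big(s_*+(\zeta'/\zeta)^{2/L}\big)+o(1)\qquad(\alpha\to0).$$

The same bound holds for $\psi'$, which proves the claim.

**Step 3: The limit.** When $s_2=s_*$, choose hidden bases in which the inner layers are diagonal. The weights are then within $O(\epsilon_1)$ of the diagonal point $\Theta_*$ with $s_1=1$, $s_2=s_*$ and all other channels zero. GF takes $\Theta_*$ to $\Theta^\circ$, so our limit is

$$\Theta^\circ+D\Phi(\Theta_*)(\Theta-\Theta_*)+O(\epsilon_1^2).$$

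Along the flow from $\Theta_*$, the loss Hessian preserves the plane of perturbations $\delta u_1=xe_2$, $\delta u_2=-qe_1$, and hence also its orthogonal complement. With $B=s_2^{m/L}$, the linearized flow on this plane is

$$\dot x=-(1-\rho+s_2)x+Bq,\qquad\dot q=Bx-B^2q .$$

By Step 2, initially $q\ge0.4\epsilon_1$ and $|x|\le CBq$, with $C$ independent of $s_*$. Over a time $2C$, both $B$ and $q$ change by factors that tend to one as $s_*\to0$. Since $\dot x\ge Bq$ while $x\le0$, $x$ becomes positive within this time. After that, $x$ and $q$ both stay positive.

Let $B_\infty=\rho^{m/L}$. Then

$$\tfrac d{dt}(q+B_\infty x)=O(\rho-s_2)\,(x+q),$$

and $\rho-s_2$ is integrable in time. So $q+B_\infty x$ has a limit of at least $c\epsilon_1$. This quantity is a fixed multiple of the component along $E_2$.

The limit of GF is thus within $O(\epsilon_1)$ of $\Theta^\circ$, and its displacement has a component of at least $c\epsilon_1$ along $E_2$. ∎
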